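# ON THE CONSISTENCY OF MIXTURES OF DIRICHLET PRIORS IN THE DISCRETE CASE

Claude

*Autonomous unpublished manuscript*

An unknown probability on the integers is given a Dirichlet prior, whose total mass and base measure have independent hyperpriors. An explicit condition on the law of the mass is shown to be necessary and sufficient for consistency at every distribution, under every hyperprior on the base measure. If the condition fails, every fixed, strictly positive base measure gives an inconsistent prior. If it holds, the posterior mean squared Hellinger distance to the empirical distribution is at most a constant times $(K/n)\log(en/K)$, for every sample of size $n$ with $K$ distinct values. A second exact condition, met by the gamma distributions, removes the logarithm. A similar bound holds for Pitman–Yor priors with an independent random base measure. For unrestricted countable mixtures of Dirichlet priors, consistency has no Borel criterion.

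*Key words and phrases.* Posterior consistency, mixtures of Dirichlet priors, hierarchical priors, species sampling, rates of contraction.

## 1. Introduction

Freedman and Diaconis (1983) found that a mixture of Dirichlet priors can be inconsistent, although every component is consistent. They also proved that this cannot happen if the total masses of the components are bounded. The mixtures in common use are covered by neither result. The mass typically has a gamma distribution (Escobar and West, 1995) or a longer-tailed one (Good, 1967), and the base measure is often random too (Antoniak, 1974; Teh et al., 2006). This paper determines exactly which distributions for the mass are safe, when the data are integers and the mass is independent of the base measure. Notation and earlier work come first.

Let $\Lambda$ be the set of probabilities on the positive integers. Its weak topology is metrized by the Hellinger distance $H$, where

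$$H^2(\lambda,\lambda')=\sum_i\left[\sqrt{\lambda(i)}-\sqrt{\lambda'(i)}\right]^2\le 2.$$

For a sample $x=(x_1,\dots,x_n)$, write $d_n$ for the empirical distribution and $K=K_n$ for the number of distinct values. A prior $\mu$ on $\Lambda$ gives the sample probability $P_\mu(x)=\int\prod_j\lambda(x_j)\,\mu(d\lambda)$. Priors under study are assumed to have $P_\mu(x)>0$ for all $x$, so the posterior $\mu^{(n)}$ is always defined. Call $\mu$ *consistent at* $\theta$ if $\mu^{(n)}\to\delta_\theta$ weakly, almost surely, when the data are independent with distribution $\theta$. Call it *consistent* if this is so for all $\theta\in\Lambda$.

For $G\in\Lambda$ and $0<M<\infty$, let $D(MG)$ be the Dirichlet prior with mass $M$ and base measure $G$. For $M=\infty$, let $D(MG)=\delta_G$. The main object of study is

$$\mu=\iint D(MG)\,\pi(dM)\,\rho(dG), \tag{1}$$

where $\pi$ is a probability on $(0,\infty]$, and $\rho$ is any prior on $\Lambda$ with $P_\rho(x)>0$ for all $x$. In particular, $\rho$ itself may be inconsistent.

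Doob (1949) gives consistency at $\mu$-almost every $\theta$. The theorem of Schwartz (1965) needs prior mass in Kullback–Leibler neighborhoods of $\theta$, a requirement which ties the tail of $\theta$ to the prior. Freedman (1963) proved that a single Dirichlet prior is consistent, and Freedman (1965) that most priors, in the sense of category, are not. For discrete data and a fixed nonatomic base measure, other species sampling priors have been studied by James (2008), Jang, Lee and Lee (2010), De Blasi, Lijoi and Prünster (2013), and Franssen and van der Vaart (2022). Linero (2026) treats a random unbounded mass with continuous data, where a gamma hyperprior is inconsistent. For integer data and an arbitrary random base measure, the bounded-mass theorem of Freedman and Diaconis appears to be the best result to date.

Everything turns on the inequality

$$\pi\{M>Lt\}\le\int_{M\le Lt}\left(\frac{LM}{t}\right)^k\pi(dM). \tag{2}$$

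Say $\pi$ is *gap-free* if there is an $L\ge1$ such that (2) holds for $t=k=1,2,\dots$. Say $\pi$ is *strongly gap-free* if there is an $L\ge 1$ such that (2) holds for all integers $k\ge1$ and all real $t\ge k$.

**THEOREM 1.** (a) *Suppose $\pi$ is gap-free with constant $L$. For every $\rho$ and every sample, the prior* (1) *satisfies*

$$\int H^2(\lambda,d_n)\,\mu^{(n)}(d\lambda)\le 9L\,\frac Kn\log\frac{en}{K}. \tag{3}$$

*In particular, $\mu$ is consistent.*

(b) *Suppose $\pi$ is not gap-free. Let $G$ be any strictly positive element of $\Lambda$, and $\rho=\delta_G$. There are $\theta\ne G$ and integers $N_j\to\infty$ such that $\mu^{(N_j)}\to\delta_G$ almost surely under $\theta$.*

So, for a fixed base measure, there are only two possibilities. Either the posterior follows the empirical distribution on every sample at the rate (3), or for some $\theta$ it returns infinitely often to the prior guess. Which occurs depends on $\pi$ alone.

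The mechanism is this. A sample with $k$ values seen once pushes $M$ up toward order $k$. If $\pi$ offers enough weight there, the posterior can stop, and no harm is done because $k=o(n)$. If not, the posterior may jump across the gap to masses far larger than $n$, where the data are ignored. It is the gaps in $\pi$ that matter, rather than the length of its tail.

**COROLLARY 1.** *Let $G$ be strictly positive, and let $M_1<M_2<\cdots$ be finite with $M_j\ge j$. Then $\sum_j D(M_jG)/[j(j+1)]$ is consistent if and only if $\sup_j M_{j+1}/M_j<\infty$.*

For instance, $M_j=2^j$ gives consistency and $M_j=j!$ does not. The next result decides when the logarithm in (3) can be dropped.

**THEOREM 2.** (a) *Suppose $\pi$ is strongly gap-free with constant $L$. For every $\rho$ and every sample, the prior* (1) *satisfies*

$$\int H^2(\lambda,d_n)\,\mu^{(n)}(d\lambda)\le 80L\,\frac Kn. \tag{4}$$

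*More generally, fix $n$ and $A\ge1$, and suppose* (2) *holds for $1\le k\le t\le n$ when its right side is multiplied by $A$. Then* (4) *holds with $(24\log A)/n$ added on the right.*

(b) *If $\pi$ is not strongly gap-free, no bound of the form $CK/n$ holds for all $\rho$ and all samples.*

A simple sufficient condition for $\pi$ to be strongly gap-free is that $\pi\{M>Lt\}\le\frac12\pi\{M>t\}$ for all $t\ge1$. Indeed, this gives $\pi\{M>Lt\}\le\pi\{t<M\le Lt\}$. The condition covers the gamma, inverse gamma, lognormal, Pareto and half-Cauchy distributions, and all bounded ones.

Part (a) of each theorem is proved conditionally on $G$. It therefore remains true when $M$ and $G$ are dependent, provided the conditional laws of $M$ given $G$ satisfy the hypothesis with the same constants. This includes the consistency of all mixtures with bounded mass.

**COROLLARY 2.** *If $\pi$ is strongly gap-free with constant $L$, then for every $\rho$, $\theta$ and $n$,*

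$$E_\theta\int H^2(\lambda,\theta)\,\mu^{(n)}(d\lambda)\le164L\sum_i\min\{\theta(i),1/n\}.$$

If $\theta$ has at most $m$ atoms, with $2\le m\le n$, the bound has the minimax order $m/n$. If the atoms decrease like $i^{-\beta}$ with $\beta>1$, it has order $n^{-1+1/\beta}$. No choice of $\rho$ can spoil these rates.

Freedman and Diaconis also showed that adding a point mass can ruin a consistent prior. Since $\pi$ may have an atom at infinity, Theorem 2 supplies a remedy, which applies to much more than point masses.

**COROLLARY 3.** *Let $\rho$ be any prior with $P_\rho(x)>0$ for all $x$, and let $0<\varepsilon<1$. Then*

$$\mu=(1-\varepsilon)\rho+\varepsilon\iint D(MG)\,\frac{dM}{(1+M)^2}\,\rho(dG)$$

*is consistent. For every sample, the left side of* (4) *is at most $[160K+24\log(6n/\varepsilon)]/n$.*

Taking $\rho=\delta_\phi$, with $\phi$ strictly positive, gives a Bayes test of $\lambda=\phi$ that is consistent against every alternative.

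Section 2 collects some estimates. The upper bounds are proved in Section 3, and the converses in Section 4. Section 5 extends the method to species sampling priors whose weights are independent of the base measure. Section 6 takes up the general question, raised by Freedman and Diaconis, of which priors are consistent. No Borel condition answers it, even for countable mixtures of Dirichlet priors. So a criterion like (2) requires some restriction like (1).

Two ideas from other fields are related to the arguments. Separating the pattern of repetitions in a sample from its labels is basic to Orlitsky, Santhanam and Zhang (2004). Guarantees that survive arbitrary mixing over the target of shrinkage appear, for normal means, in George (1986).

## 2. Preliminary estimates

Fix a sample with distinct values $y_1,\dots,y_K$, occurring $n_1,\dots,n_K$ times. Put

$$T=T(\lambda)=nH^2(\lambda,d_n),\qquad \kappa=\frac{\prod_i(n_i-1)!}{(n-K)!}.$$

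Recall that $H^2$ is convex in each argument, and is bounded by the Kullback–Leibler divergence $I(a,b)=\sum_i a(i)\log[a(i)/b(i)]$.

The first lemma sets aside one occurrence of each value, and uses only the repetitions to locate $\lambda$. In the applications, the occurrences set aside carry all the dependence on $G$, which then cancels from Bayes' formula.

**LEMMA 1.** *For every $\lambda\in\Lambda$,*

$$e^{T}\prod_i\lambda(y_i)^{n_i}\le e^{2K}\kappa\prod_i\lambda(y_i).$$

PROOF. If $K=n$, this follows from $T\le2n$. Suppose $K<n$ and all $\lambda(y_i)>0$. Let $d'(y_i)=(n_i-1)/(n-K)$. Then $d_n$ is a mixture of $d'$ and the uniform distribution on the $y_i$, with weights $1-K/n$ and $K/n$. By convexity,

$$T\le(n-K)H^2(\lambda,d')+2K\le(n-K)I(d',\lambda)+2K.$$

With $0^0=1$,

$$e^{(n-K)I(d',\lambda)}\prod_i\lambda(y_i)^{n_i-1}=\prod_i d'(y_i)^{n_i-1}\le\kappa,$$

because a multinomial probability is at most one. □

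The posterior for (1) is an average of the posteriors given $G$, over those $G$ for which every $g_i=G(y_i)$ is positive. So fix such a $G$. Write $(a)_m=a(a+1)\cdots(a+m-1)$. The probability of the sample under $D(MG)$ is

$$f(M)=\frac{\prod_i(Mg_i)_{n_i}}{(M)_n},\qquad f(\infty)=\lim_{M\to\infty}f(M)=\prod_i g_i^{n_i}. \tag{5}$$

The posterior of $M$ is proportional to $f(M)\pi(dM)$. Given $M<\infty$, the posterior of $\lambda$ is Dirichlet with mass $M+n$ and base measure

$$m=\frac{MG+nd_n}{M+n}.$$

Given $M=\infty$, it is $\delta_G$. Let $E_x$ denote posterior expectation for this fixed $G$, and put $\Delta=H^2(G,d_n)$. By convexity,

$$H^2(m,d_n)\le\frac{M\Delta}{M+n}. \tag{6}$$

**LEMMA 2.** $E_x(T\mid M)\le K+\Delta\min(M,n)$.

PROOF. The case $M=\infty$ is trivial. Otherwise $u=\lambda(y_i)/m(y_i)$ has mean one and variance at most $1/[(M+n)m(y_i)]$. Also $\sqrt u\ge(3u-u^2)/2$, since $2-3v+v^3=(v-1)^2(v+2)\ge0$ for $v\ge 0$. Therefore

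$$E_x\left(\sqrt{\lambda(y_i)}\,\Big|\, M\right)\ge\sqrt{m(y_i)}-\frac1{2(M+n)\sqrt{m(y_i)}}.$$

Now $H^2(\lambda,d_n)=2-2\sum_i\sqrt{d_n(y_i)\lambda(y_i)}$, and $d_n(y_i)/m(y_i)\le(M+n)/n$. So $E_x(T\mid M)\le nH^2(m,d_n)+K$. Use (6). □

The next lemma describes the likelihood for $M$, uniformly in $G$.

**LEMMA 3.** (a) *$f(M)(1+n/M)^K$ is nonincreasing in $M$. Hence so is $f(M)/M^K$.*

(b) *If $M\le n$, then $f'(M)/f(M)\le K/M-\Delta/12$.*

PROOF. By (5),

$$\frac{f'(M)}{f(M)}=\frac KM+\sum_{i=1}^K\sum_{j=1}^{n_i-1}\frac1{M+j/g_i}-\sum_{j=0}^{n-1}\frac1{M+j}. \tag{7}$$

The double sum involves $n-K$ numbers $j/g_i$. For any $t>0$, at most $\sum_i tg_i\le t$ of them lie in $(0,t]$. So the $r$th smallest is at least $r$, and the double sum is at most $\sum_{r=1}^{n-K}1/(M+r)$. This cancels all but $K$ terms of the last sum. Thus $f'/f\le K/M-K/(M+n)$, proving (a).

For (b), compare the sums in (7) with integrals:

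$$\frac{f'(M)}{f(M)}\le\frac KM+\sum_{i=1}^K g_i\log\left(1+\frac{n_i}{Mg_i}\right)-\log\left(1+\frac nM\right)=\frac KM-I(G,m).$$

If $M\le n$, then (6) and the triangle inequality give $H(G,m)\ge(1-2^{-1/2})\sqrt\Delta$. So $I(G,m)\ge H^2(G,m)\ge\Delta/12$. □

The last estimate shows what happens when (2) fails.

**LEMMA 4.** *Suppose* (2) *fails for some $L$, $k$ and $t$, and $k+t\le n\le Lt$. Select $s\ge k$ values which each occur exactly once in the sample. Suppose that for every $M\ge n$, the other $n-s$ observations have probability at least $u_0>0$ under $D(MG)$. Then the posterior odds of $\{M\le Lt\}$ against $\{M>Lt\}$ are at most $2^s/(u_0L^k)$.*

PROOF. Let $u(M)\le1$ be the probability of the other observations. By (5), $f(M)$ is proportional to

$$u(M)\prod_{j=n-s}^{n-1}\frac M{M+j}.$$

Keeping only the last $k$ factors shows that this is at most $(M/t)^k$. For $M>Lt\ge n$, it is at least $u_02^{-s}$. The failure of (2) says that $\int_{M\le Lt}(M/t)^k\pi(dM)<L^{-k}\pi\{M>Lt\}$. □

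## 3. The upper bounds

For a nonnegative variable $Y$ and an event $B$, Jensen's inequality applied to $Y1_B$ gives

$$E_x(Y;B)\le\log\left[1+E_x(e^Y;B)\right]. \tag{8}$$

PROOF OF THEOREM 1(a). Fix $G$ as in Section 2, and let $\ell=\log(en/K)\ge1$. By Lemma 2,

$$E_x(T;M\le LK)\le3LK. \tag{9}$$

Let $q=\pi\{M>LK\}$. If $q=0$, then (9) suffices for (3), so assume $q>0$.

Formula (5), applied to the sample $(y_1,\dots,y_K)$, shows that

$$\int\prod_i\lambda(y_i)\,D(MG)(d\lambda)\le\prod_i g_i\qquad\text{for }0<M\le\infty. \tag{10}$$

By Lemma 1 and (10), the numerator in Bayes' formula for $E_x(e^T;M>LK)$ is at most $e^{2K}\kappa q\prod_i g_i$. For the denominator, use $(Mg_i)_{n_i}\ge Mg_i(n_i-1)!$, and then (2) with $t=k=K$:

$$\int f\,d\pi\ge\frac{\prod_i g_i(n_i-1)!}{(LK)_n}\int_{M\le LK}M^K\pi(dM)\ge\frac{\prod_i g_i(n_i-1)!}{(LK)_n}\left(\frac KL\right)^Kq.$$

Both $q$ and $\prod_i g_i$ cancel. Since $n!/(n-K)!\le n^K$,

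$$E_x(e^T;M>LK)\le e^{2K}\,\frac{(LK)_n}{n!}\left(\frac{Ln}K\right)^K. \tag{11}$$

For $a>0$,

$$\frac{(a)_n}{n!}\le\exp\int_0^n\log\left(1+\frac at\right)dt=\left(1+\frac an\right)^n\left(1+\frac na\right)^a\le e^a\left(1+\frac na\right)^a.$$

So the three factors in (11) are at most $e^{2LK\ell}$, $e^{2LK\ell}$ and $e^{LK\ell}$. By (8), $E_x(T;M>LK)\le6LK\ell$. Add (9), and average over $G$, to get (3).

Now let the data $X_1,X_2,\dots$ be drawn from $\theta$. For each $r$, $K_n\le r+\#\{j\le n:X_j>r\}$. By the strong law, $K_n/n\to0$ and $H(d_n,\theta)\to0$ almost surely. Consistency follows from (3). □

PROOF OF THEOREM 2(a). It is enough to prove the version with $A$, for fixed $G$. Let $N=\min(M,n)$ and $U=\Delta N$. By Lemma 2, $E_xT\le K+E_xU$. If $n\Delta\le2LK$, this is at most $3LK$. Otherwise put

$$t=2K/\Delta,\qquad z=Lt,$$

so $K\le t\le z<n$. On $\{M\le z\}$, $U\le2LK$.

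Suppose $M>z$. Lemma 3(a) gives $f(M)\le2^Kf(N)$. Integrating Lemma 3(b) from $z$ to $N$ gives

$$f(N)\le f(z)\left(\frac U{2LK}\right)^K\exp\left(-\frac U{12}+\frac{LK}6\right).$$

Since $U^Ke^{-U/24}\le(24K/e)^K\le(9K)^K$,

$$e^{U/24}f(M)\le f(z)\,(9/L)^Ke^{LK/6}\qquad\text{for }M>z.$$

On the other hand, by Lemma 3(a) and the hypothesis with $k=K$,

$$\int f\,d\pi\ge f(z)\int_{M\le z}(M/z)^K\pi(dM)\ge\frac{f(z)\,\pi\{M>z\}}{AL^{2K}}.$$

Consequently

$$E_x(e^{U/24};M>z)\le A(9L)^Ke^{LK/6}\le Ae^{2.4LK};$$

this is trivial if $\pi\{M>z\}=0$. By (8), $E_x(U;M>z)\le75LK+24\log A$. In all, $E_xT\le78LK+24\log A$. □

PROOF OF COROLLARY 2. Let $r_n=\sum_i\min\{\theta(i),1/n\}$. Then $E_\theta K\le nr_n$. For $\theta(i)>0$, the $i$th term of $H^2(d_n,\theta)$ is bounded both by $d_n(i)+\theta(i)$ and by $[d_n(i)-\theta(i)]^2/\theta(i)$. So $E_\theta H^2(d_n,\theta)\le2r_n$. Now use (4) and $H^2(\lambda,\theta)\le2H^2(\lambda,d_n)+2H^2(d_n,\theta)$. □

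PROOF OF COROLLARY 3. The prior has the form (1), with $\pi\{\infty\}=1-\varepsilon$. For $1\le t\le n$,

$$\pi\{t<M\le2t\}=\frac{\varepsilon t}{(1+t)(1+2t)}\ge\frac\varepsilon{6n}.$$

Apply Theorem 2(a) with $L=2$ and $A=6n/\varepsilon$. □

## 4. The two constructions

As in Freedman and Diaconis (1983), the damage is done by the tail of the sampling distribution. Here the prior is given in advance, and the tail has to be fitted to the gaps in $\pi$.

PROOF OF THEOREM 1(b). The distribution $\theta$ will spread mass $\varepsilon_j$ uniformly over a finite block $B_j$, for $j=1,2,\dots$, and put its remaining mass at 1. Start with $0<\varepsilon_1<[1-G(1)]/2$. Suppose $\varepsilon_j$ and $B_1,\dots,B_{j-1}$ have been chosen. Let

$$F_j=\{1\}\cup B_1\cup\dots\cup B_{j-1},\qquad\gamma_j=\min_{i\in F_j}G(i)>0.$$

Choose, in this order:

- an integer $r_j\ge4j^2/\varepsilon_j$;
- a number $L_j\ge jr_j(2/\gamma_j)^{r_j}$;
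- an integer $k_j\ge1$ such that (2) fails for $L=L_j$ and $t=k=k_j$, and put $N_j=r_jk_j$;
- a finite block $B_j$, disjoint from $F_j$, with at least $j^2N_j^2$ elements;
- a positive $\varepsilon_{j+1}\le\frac12\min\{\varepsilon_j,1/(j^2N_j)\}$.

This defines $\theta$. Since $\theta(1)\ge1-2\varepsilon_1>G(1)$, it differs from $G$.

Consider the following three statements about the first $N_j$ observations.

(i) None falls in $B_{j+1}\cup B_{j+2}\cup\cdots$.

(ii) No value in $B_j$ is repeated.

(iii) At least $k_j$ fall in $B_j$.

The first fails with probability at most $2N_j\varepsilon_{j+1}\le1/j^2$, and the second with probability at most $N_j^2/|B_j|\le1/j^2$. The number $s$ of observations in $B_j$ is binomial, with mean $N_j\varepsilon_j\ge4j^2k_j$. By Chebyshev's inequality, the third fails with probability at most $4/(N_j\varepsilon_j)\le1/j^2$. Almost surely, then, all three hold for all large $j$.

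When they do, the other $N_j-s$ observations lie in $F_j$. By (5), these have probability at least $(\gamma_j/2)^{N_j-s}$ under $D(MG)$, for every $M\ge N_j$. Also $2k_j\le N_j\le L_jk_j$. By Lemma 4, the posterior odds of $\{M\le L_jk_j\}$ are at most

$$\left[(2/\gamma_j)^{r_j}/L_j\right]^{k_j}\le1/j.$$

Finally, $L_jk_j\ge jN_j$. Given the sample and any $M>jN_j$, each $\lambda(i)$ has mean within $1/j$ of $G(i)$, and variance at most $1/j$. So $\mu^{(N_j)}\to\delta_G$. □

PROOF OF THEOREM 2(b). Fix $a>2$ and an integer $L\ge2e^{2a}$. Choose $t\ge k\ge1$ so that (2) fails. Let $n=\lfloor Lt\rfloor$. Then $n\ge Lk$ and $k+t\le n\le Lt$. Take the sample consisting of $n-k$ copies of 1 and one copy each of $2,\dots,k+1$. Thus $K=k+1\le2k$. Let $\rho=\delta_G$, where $G$ is strictly positive and $G(1)=1-ak/n\ge\frac12$.

By Jensen's inequality, the copies of 1 have probability at least $G(1)^{n-k}\ge e^{-2ak}$ under any $D(MG)$. Lemma 4, with $s=k$, shows that $\{M>Lt\}$ has posterior probability at least $\frac12$.

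Given $M>Lt\ge n$, the posterior mean of $\lambda$ assigns mass at least $ak/2n$ to $\{2,3,\dots\}$, while $d_n$ assigns it $k/n$. By the convexity of $H^2$, and the triangle inequality in $\ell_2$,

$$E_xT\ge\frac k2\left(\sqrt{a/2}-1\right)^2\ge\frac K4\left(\sqrt{a/2}-1\right)^2.$$

Since $a$ is arbitrary, $E_xT/K$ is unbounded. □

PROOF OF COROLLARY 1. Suppose the ratios are bounded by $r$, and let $L=\max(M_1,r,3)$. Given $k$, the least $j$ with $M_j\ge k$ has $j\le k$ and $M_j\le Lk$. For $t=k$, the right side of (2) is therefore at least $L^k/[k(k+1)]\ge1$. So $\pi$ is gap-free.

Suppose the ratios are unbounded. Given $L\ge 1$, choose $j$ so that $k=\lceil4LM_j\rceil$ satisfies $Lk<M_{j+1}$. For $t=k$, the left side of (2) is $1/(j+1)$, and the right side is at most $4^{-k}\le4^{-j}$. So $\pi$ is not gap-free. Apply Theorem 1. □

## 5. Species sampling priors

Lemma 1 has nothing to do with the Dirichlet distribution, and (10) holds much more widely. Let $p=(p_0,p_1,\dots)$ be a random probability vector with an arbitrary law $W$. Let $G$ have law $\rho$, independently of $p$. Given $p$ and $G$, let $Z_1,Z_2,\dots$ be independent with distribution $G$. Let $\mu$ be the law of

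$$\lambda=p_0G+\sum_{j\ge1}p_j\delta_{Z_j}. \tag{12}$$

Data from $\mu$ can be generated in two steps (Pitman, 2006). Given $p$, each draw independently belongs to species $j\ge1$ with probability $p_j$, or to a species of its own with probability $p_0$. The species then receive independent labels from $G$, and only the labels are observed. Different species may get the same label.

Let $Q=Q(n_1,\dots,n_K)$ be the probability of the following event: the first $K$ draws belong to different species, and the next $n-K$ draws repeat the $i$th of these species $n_i-1$ times, for each $i$. This number depends on $W$ and the counts, but not on $\rho$ or the values observed.

**THEOREM 3.** *For every $W$ and $\rho$, and every sample with $Q>0$, the prior* (12) *satisfies*

$$\int\exp\left[nH^2(\lambda,d_n)\right]\mu^{(n)}(d\lambda)\le e^{2K}/Q. \tag{13}$$

*If $n^{-1}\log Q\to0$ almost surely under $\theta$, then $\mu$ is consistent at $\theta$, whatever $\rho$ may be.*

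PROOF. Fix $G$ with all $g_i>0$. Draws with different labels belong to different species. So $K$ draws produce the labels $y_1,\dots,y_K$, in that order, with probability at most $\prod_i g_i$. In other words, the prior mean of $\prod_i\lambda(y_i)$ is at most $\prod_i g_i$. By Lemma 1, the numerator in Bayes' formula for the left side of (13) is at most $e^{2K}\kappa\prod_i g_i$.

The event defining $Q$ consists of $1/\kappa$ partitions of the draws into species, which are equally likely by exchangeability. So with probability $\kappa Q$, the partition into species is exactly the pattern of ties in $x$. Given this, the labels agree with $x$ with probability $\prod_i g_i$. The denominator is therefore at least $\kappa Q\prod_i g_i$. Divide, and average over $G$, to get (13).

The last assertion follows from Jensen's inequality, because $K_n/n\to0$ and $H(d_n,\theta)\to0$ almost surely. □

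Let $W_{\sigma,b}$ be the law of the Pitman–Yor weights, for $0<\sigma<1$ and $b>-\sigma$.

**COROLLARY 4.** *Suppose $W=\varepsilon W_0+(1-\varepsilon)W_1$, where $0<\varepsilon\le 1$, the law $W_0$ is any mixture of the $W_{\sigma,b}$, and $W_1$ is arbitrary. Then the prior* (12) *satisfies* (3) *for every $\rho$ and every sample, with $9L$ replaced by a constant depending only on $\varepsilon$ and $W_0$. In particular, it is consistent.*

PROOF. For $W_{\sigma,b}$, the sampling formula (Pitman, 2006, Theorem 3.2) gives

$$Q=\frac{(n-K)!}{(b+1)_{n-1}}\prod_{i=1}^{K-1}(b+i\sigma)\prod_{i=1}^K\frac{(1-\sigma)_{n_i-1}}{(n_i-1)!}.$$

Let $\beta=\min(\sigma,b+\sigma)$ and $B=\max(b,1)$. Then $b+i\sigma\ge i\beta$. Since $1+b/j\le(1+1/j)^B$, also $(b+1)_{n-1}\le(n-1)!\,n^B$. The $i$th factor in the last product is at least $(1-\sigma)/n_i$. Hence

$$\frac1Q\le[\beta(1-\sigma)]^{-K}\,n^B\binom{n-1}{K-1}\prod_i n_i.$$

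Each of $n$, $\binom{n-1}{K-1}$ and $\prod_i n_i$ is at most $(en/K)^K$. So $\log(1/Q)\le CK\log(en/K)$, with $C$ uniform over compact sets of parameters $(\sigma,b)$. Some such set has positive weight in $W_0$, and $Q$ is linear in $W$. The same bound therefore holds for $W$, with a larger $C$. Use (13) and Jensen's inequality. □

**REMARK.** Inequality (10) also settles a point left open in Section 5 of Freedman and Diaconis (1983). There $\nu$ is Dirichlet with parameter $\alpha(i)=1/i^2$, the foil $\phi$ is strictly positive, and $\theta(i)=\phi(i)=1/[i(\log i)(\log\log i)^2]$ for large $i$. The posterior from $(1-\varepsilon)\nu+\varepsilon\delta_\phi$ tends to $\delta_\phi$ in probability under $\theta$. In fact it does so almost surely.

To see this, note that $P_\nu(x)\le\prod_i y_i^{-2}$ by (10), and that $\phi(i)\ge ci^{-3/2}$ for all $i$ and some $0<c\le1$. The probability that a value above $n^4$ is repeated among $n$ observations is $O(n^{-2})$. The probability that the maximum is below $e^{n^2}$ is at most $\exp(-c'n/\log n)$, for some $c'>0$ and all large $n$. Almost surely, neither event occurs for large $n$. Then

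$$\frac{\prod_j\phi(x_j)}{P_\nu(x)}\ge(cn^{-6})^n e^{n^2/2}\to\infty.$$

## 6. General mixtures

Give the set of priors on $\Lambda$ its weak topology, which is Polish. Condition (2) involves countably many integrals and countably many quantifiers, so being gap-free is a Borel property of $\pi$. If mass and base measure may depend on each other without restriction, no criterion of this kind is possible.

**THEOREM 4.** *The set of consistent priors is complete coanalytic. Moreover, no Borel set of priors contains all the consistent countable mixtures of Dirichlet priors and none of the inconsistent ones.*

PROOF. The integral $\int H^2(\lambda,\theta)\,\mu^{(n)}(d\lambda)$ is jointly Borel in $\theta$, $\mu$ and the data. So the set of pairs $(\theta,\mu)$ with $\mu$ consistent at $\theta$ is Borel, and the set of consistent priors is coanalytic.

A *tree* is a set of finite strings of positive integers, closed under taking initial segments. The trees with no infinite branch form a complete coanalytic set, which in particular is not Borel (Kechris, 1995, Sections 27 and 32). It is therefore enough to construct a continuous map from trees $\tau$ to countable mixtures $\mu_\tau$, such that $\mu_\tau$ is consistent exactly when $\tau$ has no infinite branch.

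Let $v\mapsto\langle v\rangle$ be a bijection from the nonempty strings onto $\{2,3,\dots\}$. Write $|v|$ for the length of $v$. Let $G_v$ be uniform on the set consisting of 1 and the codes of the $|v|$ nonempty initial segments of $v$. Put $w_v=2^{-\langle v\rangle}$, so $\sum_v w_v=\frac12$. Define a strictly positive $\alpha\in\Lambda$ by

$$\alpha(\langle v\rangle)=w_v\,2^{-|v|}\,(2|v|+2)^{-4^{|v|}},$$

with the remaining mass at 1. Summing over the nonempty $v$ in $\tau$, let

$$\mu_\tau=\sum_{v\in\tau}w_v\,D\left(8^{|v|}G_v\right)+\Big(1-\sum_{v\in\tau}w_v\Big)D(\alpha).$$

The map is continuous, even in total variation, because $\sum_v w_v<\infty$.

Suppose $\tau$ has an infinite branch. Let $\theta$ put mass $\frac12$ at 1, and mass $2^{-k-1}$ at the code of the segment of length $k$ of that branch, for $k\ge1$. The code for $k=\lceil\log_4n\rceil$ is missed by $n$ observations with probability at most $\exp(-\sqrt n/4)$. So almost surely, for large $n$, the longest string $v$ whose code has been observed satisfies $n\le4^{|v|}$.

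By (5), the component indexed by $v$ gives the sample probability at least $(2|v|+2)^{-n}$. The component $D(\alpha)$ gives it probability at most $\alpha(\langle v\rangle)$. Thus $D(\alpha)$ has posterior weight at most $2^{-|v|}$. Every other component with positive posterior weight is indexed by $v$ or an extension of $v$. Under any of these, the posterior mean of $\lambda(1)$ is at most $1/(|v|+1)+2^{-|v|}$. So the posterior mean of $\lambda(1)$ under $\mu_\tau$ tends to 0, and $\mu_\tau$ is inconsistent at $\theta$.

Suppose next that $\tau$ has no infinite branch, and $\theta$ has infinite support. Then some finite subset of that support lies in the support of no $G_v$ with $v\in\tau$. Otherwise the support of $\theta$, apart from 1, would code infinitely many pairwise comparable members of $\tau$, and these would determine a branch. Once this finite subset has been observed, only $D(\alpha)$ survives. That prior is consistent.

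Finally, suppose $\theta$ has finite support. By (5),

$$P_{\mu_\tau}(x)\ge\frac1{2\,n!}\prod_i\alpha(y_i)(n_i-1)!.$$

By Lemma 1, the posterior mean of $e^T$ is at most $2e^{2K}n^K/\prod_i\alpha(y_i)$. Here $K$ and the $y_i$ stay bounded. So the posterior mean of $H^2(\lambda,d_n)$ is $O(n^{-1}\log n)$, and $\mu_\tau$ is consistent at $\theta$. □
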